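# Unit-specific smoothing parameters for estimating average causal effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation estimators of an average causal effect predict each missing potential outcome with a smoother, usually tuned by one parameter per treatment group. We ask what is gained by targeting the bandwidth of every unit at the average effect. For local linear regression with large windows, undersmoothing remains necessary and $\sqrt n$-consistency fails with four or more covariates. Local constant regression behaves differently. With one covariate, an explicit bandwidth function gives an efficient estimator without undersmoothing. With $d\ge2$ covariates, we propose a rule that ignores the outcomes and matches each unit either to its nearest neighbour or to its two nearest neighbours. Its worst-case conditional bias over a Hölder ball of order $s<d$ is of order $n^{-s/d}$, which no linear estimator can improve. Nearest neighbour matching without regression adjustment thus becomes $\sqrt n$-consistent in every dimension when $s>d/2$. For very smooth regression functions only about $n^{1-1/d}$ units need the second match, and this exponent is sharp for $d\ge4$.

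## 1 Introduction

An average causal effect can be estimated from observational data by predicting, for each unit, the outcome under the treatment it did not receive. When the predictions come from a smoother, the bandwidth that suits the regression curve is too large for the average. Cheng (1994) found this for kernel regression. Häggström and de Luna (2013) found it for local linear regression, and proposed to select the two smoothing parameters by estimating the exact mean squared error (MSE) of the average. With several covariates, even the smallest bandwidths may be too large. Matching on $k$ nearest neighbours has a bias of order $(k/n)^{2/d}$, and is known to be efficient only for $d\le3$ (Abadie and Imbens, 2006; Viel, Truquet and Yamane, 2025). The usual remedies are a reduction to a scalar score, a regression adjustment (Abadie and Imbens, 2011; Lin, Ding and Han, 2023), or a polynomial fit of high degree with signed weights (Holzmann and Meister, 2024).

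Häggström and de Luna write their smoother with a separate bandwidth for each unit. They then require these bandwidths to be equal, or to cover equally many neighbours. In this paper we drop that requirement and ask whether the choice of local bandwidths can by itself remove the bias of the average. We show that it cannot for the local linear smoother with large windows, and that it can for the local constant smoother. Our main contribution is that a binary choice, between $k$ and $k+1$ nearest neighbours, already gives the best possible order of worst-case conditional bias. This holds even for $k=1$.

The closest earlier work is that of Hasler and Tillé (2016). They draw donors among the $k$ nearest neighbours so as to reproduce a fixed set of totals, and increase $k$ until their equations have a solution. We prove that two neighbours suffice, even within strata containing a bounded number of units on average, and this is what yields the non-parametric rate. Wang and Zubizarreta (2023) show that matching for balance is efficient under smoothness conditions on both the propensity score and the regression functions. Their matches need not be neighbours, and their number is made as large as possible. Variable numbers of controls and locally varying bandwidths were studied by Ming and Rosenbaum (2000) and Galdo, Smith and Black (2008). Arai and Ichimura (2018) use two bandwidths to cancel a leading bias term in regression discontinuity designs.

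Section 2 introduces the model and the estimators. Section 3 gives the selection rules and their asymptotic properties. Section 4 uses an example to bound from below the number of extra matches, and Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Potential outcomes

We observe a random sample $(x_i,z_i,y_i)$, $i=1,\dots,n$, with covariates $x_i\in\mathcal X=[0,1]^d$, treatment $z_i\in\{0,1\}$ and outcome $y_i=y_i(z_i)$. The potential outcomes $y_i(0),y_i(1)$ are assumed independent of $z_i$ given $x_i$. With $\beta_j(x)=E(y_i\mid x_i=x,z_i=j)$, the average causal effect and its sample version are
$$\tau=E\{\beta_1(x_i)-\beta_0(x_i)\},\qquad \bar\tau=\frac1n\sum_{i=1}^n\{\beta_1(x_i)-\beta_0(x_i)\}.$$
Let $f$ be the density of $x_i$, $p_j(x)=\Pr(z_i=j\mid x_i=x)$ and $g_j=fp_j$. Write $\epsilon_i=y_i-\beta_{z_i}(x_i)$ and $\sigma_j^2(x)=\mathrm{Var}(y_i\mid x_i=x,z_i=j)$. The *design* is the collection of all $(x_i,z_i)$. An estimator is *efficient* if $\sqrt n(\hat\tau-\tau)\to N(0,V)$, where
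$$V=E\{\sigma_1^2(x_i)/p_1(x_i)+\sigma_0^2(x_i)/p_0(x_i)\}+\mathrm{Var}\{\beta_1(x_i)-\beta_0(x_i)\}$$
is the bound of Hahn (1998).

### 2.2 Imputation with local bandwidths

When $y(j)$ is imputed, we call the units with $z_l=j$ *donors* and the units in $I_j=\{i:z_i\ne j\}$ *recipients*. Recipient $i$ has its own bandwidth $b_i$ and receives the prediction $\sum_lS_{il}y_l$, where the sum is over donors. We consider two smoothers.

- The *local linear* smoother is the intercept of the least squares fit of $y_l$ on $x_l-x_i$, with weights $K((x_l-x_i)/b_i)$.
- The *local constant* smoother is the mean outcome of the donors with $|x_l-x_i|\le b_i$, in Euclidean distance. If $b_i$ is the distance to the $M_i$th nearest donor, this is matching with $M_i$ matches.

A fit that is undefined is set to zero. Observed outcomes are kept as they are, so that
$$\hat\tau=\frac1n\sum_{i=1}^n(2z_i-1)\Big(y_i-\sum_lS_{il}y_l\Big).$$

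## 3 Selection of local bandwidths

### 3.1 Mean squared errors

Let $W_l=\sum_iS_{il}$ be the total weight of unit $l$ as a donor, and put
$$B_j(\beta)=\frac1n\sum_{i\in I_j}\Big\{\sum_lS_{il}\beta(x_l)-\beta(x_i)\Big\}.$$
Then
$$\hat\tau-\bar\tau=B_1(\beta_1)-B_0(\beta_0)+\frac1n\sum_{l=1}^n(2z_l-1)(1+W_l)\epsilon_l.\tag{1}$$
For bandwidths that depend on the data only through the design, the conditional MSE about $\bar\tau$ is therefore
$$\{B_1(\beta_1)-B_0(\beta_0)\}^2+\frac{v_n^2}{n},\qquad v_n^2=\frac1n\sum_{l=1}^n(1+W_l)^2\sigma^2_{z_l}(x_l).\tag{2}$$
The rules proposed below keep $v_n$ bounded in probability, so the task is to make $B_j$ small. We measure smoothness by the Hölder ball $\mathcal H^s$. It consists of the functions on $\mathcal X$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by one, those of the highest order being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant one.

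### 3.2 Asymptotics for large windows

Conditions (A1)–(A3) of the Appendix are in force throughout. They ask for positive Lipschitz functions $g_j$, errors with bounded fourth moments and non-degenerate variances, and a non-negative product kernel $K$. We write $x^{(1)}$ for the first coordinate of $x$.

**Theorem 1.** *Consider the local linear smoother. Let $\gamma>0$, and let $\underline b_n\le n^{-\gamma}$ satisfy $n\underline b_n^d/\log n\to\infty$. There are a polynomial $\beta$ and a constant $c>0$ such that, with probability tending to one,*
$$B_j(\beta)\ \ge\ \frac cn\sum_{i\in I_j,\ 1/4\le x_i^{(1)}\le3/4}b_i^2$$
*simultaneously for all choices of $b_i\in[\underline b_n,n^{-\gamma}]$.*

Take $\beta_1=\beta$ and $\beta_0=0$. The bound then applies even to an oracle that minimizes (2) over all these bandwidths. For $d=1$, bandwidths of order $n^{-1/5}$ cannot give $\sqrt n$-consistency. For $d\ge4$ none of these bandwidths can, because $\sqrt n\,\underline b_n^2\to\infty$.

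The local constant smoother has additional bias terms, caused by the slope of the design density and by the boundary. They can be made to cancel the curvature term. Let $d=1$, and let $\hat g_j$ be estimators computed from the design with $\sup|\hat g_j-g_j|=O_p(n^{-1/4})$, such as histograms with about $n^{1/3}$ bins. For $i\in I_j$ put
$$a_i=h\,\frac{\hat g_j(x_i)}{\sqrt{\hat g_{1-j}(x_i)}},\qquad b_i=\begin{cases}a_i&\text{if }[x_i-a_i,x_i+a_i]\subset[0,1],\\ \sqrt{2/3}\;a_i&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 2.** *Let $d=1$, let $g_0,g_1$ have two continuous derivatives, and let $\beta_0,\beta_1$ have three. The local constant estimator with bandwidths (3) is efficient if $h\propto n^{-\gamma}$ with $1/6<\gamma<1$.*

This range includes $h\propto n^{-1/5}$, the optimal order for estimating the curves at interior points. The square root in (3) plays the role that it has in the variable kernel density estimator of Abramson (1982).

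### 3.3 Selecting the number of matches

Let now $d\ge2$. Fix a number of matches $k\ge1$, a polynomial degree $r\ge1$, and a bound $\alpha\in(0,1]$ on the fraction of units that may receive an extra match. For a recipient $i$, let $x_{i(1)},x_{i(2)},\dots$ be the donors' covariates in order of distance from $x_i$, and define
$$D_{i,m}\beta=\frac1m\sum_{l=1}^m\beta(x_{i(l)})-\beta(x_i),\qquad D_i^\lambda=(1-\lambda)D_{i,k}+\lambda D_{i,k+1}.$$
For a dyadic cube $Q\subset\mathcal X$, let $I(Q)$ be the set of recipients in $Q$. We call $Q$ *balanceable* if there are $\lambda_i\in[0,\alpha]$ such that
$$\sum_{i\in I(Q)}D_i^{\lambda_i}P=0\quad\text{for all polynomials }P\text{ of degree at most }r.\tag{4}$$
This is a linear feasibility problem with $q-1$ equations, where $q=\binom{r+d}{d}$. The following rule is applied for $j=0$ and $j=1$ separately.

1. If $\mathcal X$ is not balanceable, set all $M_i=k$ and stop. Otherwise start from $\mathcal X$, and split a cube into its $2^d$ children whenever they are all balanceable and have side at least $n^{-1/d}$. Call the final cubes *strata*, and solve (4) in each of them.
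2. Visit the strata, and then the cubes that were split, children before parents. In a cube $Q$, as long as more than $q$ of the $\lambda_i$ lie in $(0,1)$, move these along a direction that preserves $\sum_{I(Q)}\lambda_i$ and the left sides of (4), until one of them reaches 0 or 1. Such a direction exists because there are only $q$ constraints.
3. Set the at most $q$ remaining fractional values to zero, and let $M_i=k+\lambda_i$.

Choices left open are made in any fixed measurable way. The rule uses no outcomes, and at most $\alpha n$ units receive an extra match. Step 2 is the rounding device of Beck and Fiala (1981), which also underlies balanced sampling (Deville and Tillé, 2004). The pooling of leftover units across strata follows Chauvet (2009).

**Theorem 3.** *Let $d\ge2$ and $0<s\le r+1$.*

*(i) For each $\zeta>0$ there are constants $A$ and $C$, not depending on $n$, $k$ or $\alpha$, such that the rule satisfies*
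$$E\sup_{\beta\in\mathcal H^s}|B_j(\beta)|\le C\big(k^A\alpha^{-1-\zeta}n^{-1/d}\big)^s+C\frac{\log n}{n}.$$
*In particular, for $k=\alpha=1$ and $s<d$, every unit has one or two matches and the bound is $Cn^{-s/d}$.*

*(ii) There is $c>0$ such that, with probability tending to one, $\sup_{\beta\in\mathcal H^s}|B_j(\beta)|\ge cn^{-s/d}$ for all real weights $S_{il}$.*

Part (ii) is a familiar bound (see Armstrong and Kolesár, 2021), included to show that (i) is optimal. The rule does not need to know $s$, since $r=d-1$ serves for all $s<d$.

The reason for (i) is a difference in orders. An extra match moves a prediction by an amount of order $n^{-1/d}$, with a nearly random sign. The bias that survives averaging is only of order $n^{-2/d}$, so a small, well-chosen set of extra matches can offset it. A local linear fit eliminates the first-order terms and hence this possibility.

**Corollary.** *Let $d\ge2$, and let $\beta_0,\beta_1$ be multiples of functions in $\mathcal H^s$, with $d/2<s\le r+1$. Let $k=n^{o(1)}$ and $\alpha\ge n^{-\gamma}$, where $0\le\gamma<1/d-1/(2s)$.*

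*(a) We have $\hat\tau-\tau=O_p(n^{-1/2})$ and $\sqrt n(\hat\tau-\bar\tau)/v_n\to N(0,1)$ in distribution.*

*(b) If $\alpha/k\to0$, then $\hat\tau$ differs by $o_p(n^{-1/2})$ from the ordinary $k$-match estimator with its exact conditional bias subtracted.*

*(c) If $k/\log n\to\infty$, then $\hat\tau$ is efficient.*

For fixed $k$, the infeasible estimator in (b) is the one whose limit theory is given by Abadie and Imbens (2006) and Chen and Han (2024).

## 4 An example

By Theorem 3, $n^{1-1/d+1/(2s)+\varepsilon}$ extra matches make the bias $o(n^{-1/2})$, for any $\varepsilon>0$ and $d/2<s\le r+1$. For infinitely differentiable regression functions, the exponent can be brought arbitrarily close to $1-1/d$ by taking $r$ large. It cannot be lowered further, even for a linear regression function.

**Theorem 4.** *Let $d\ge2$, $g_0(x)=1/2$, $g_1(x)=(1+2x^{(1)})/4$ and $\beta(x)=x^{(1)}$, and fix $k$. For large $n$, every rule with $M_i\in\{k,k+1\}$ that gives at most $N$ units an extra match has*
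$$E\,B_1(\beta)\ge cn^{-2/d}-C\frac Nn\Big(\frac{\log n}{n}\Big)^{1/d},$$
*where $c,C>0$ depend only on $k$ and $d$. For $d\ge4$, a bias of order $o(n^{-1/2})$ therefore requires $N$ to be at least of order $n^{1-1/d}(\log n)^{-1/d}$.*

## 5 Conclusion

We have studied imputation estimators in which each unit's bandwidth is targeted at the average causal effect. The usual ranking of the smoothers is then reversed. Local linear regression keeps its second-order bias, whereas local averaging attains the optimal order of bias after the smallest possible change to its windows.

The results are asymptotic. The constants in Theorem 3 may grow quickly with $d$ and $r$, and we have not studied the rule by simulation. Theorem 1 does not cover windows with $O(\log n)$ donors, or bandwidths that fail to vanish at a polynomial rate. For finite $s$, the exact number of extra matches needed remains open.

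## Appendix

### A.1 Conditions and preliminary results

(A1) The functions $g_0,g_1$ are positive and Lipschitz continuous on $\mathcal X$.

(A2) The functions $\beta_j$ and $E(\epsilon_i^4\mid x_i,z_i)$ are bounded, and the $\sigma_j^2$ are bounded away from zero.

(A3) $K(u)=\prod_mK_1(u^{(m)})$, where $K_1$ is a bounded symmetric density on $[-1,1]$, continuous and positive on $(-1,1)$.

The letters $c,C$ denote positive constants that may change between occurrences. We write $\nu=n^{-1/d}$, and $\omega_d$ for the volume of the unit ball.

**Lemma 1.** *Let $\underline b_n\le\bar b_n\to0$ and $n\underline b_n^d/\log n\to\infty$. Let $\varphi$ be bounded, compactly supported and Riemann integrable. Uniformly in $x\in\mathcal X$ and $b\in[\underline b_n,\bar b_n]$,*
$$\frac1{nb^d}\sum_{l:z_l=j}\varphi\Big(\frac{x_l-x}{b}\Big)=g_j(x)\int_{(\mathcal X-x)/b}\varphi(u)\,du+o_p(1).$$

*Proof.* Tile $\mathcal X$ with congruent cubes of side $o(\underline b_n)$ whose volume, multiplied by $n/\log n$, still diverges. By Chernoff's inequality and a union bound, the donor counts of all tiles are $1+o_p(1)$ times their expectations, uniformly. Since $g_j$ is uniformly continuous, the left side is, up to $o_p(1)$, between $g_j(x)$ times the lower and upper Riemann sums of $\varphi$ with mesh $o(1)$. ∎

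**Lemma 2.** *Consider the local constant smoother with bandwidths determined by the design. Let $h\to0$ and $nh^d/\log n\to\infty$. Suppose that all $b_i/h$ lie in $[c,C]$ with probability tending to one. Suppose also that $b_i/h=w_j(x_i)+o_p(1)$ uniformly over the $i\in I_j$ in any compact subset of $(0,1)^d$, with $w_j$ positive and continuous. If $B_j(\beta_j)=o_p(n^{-1/2})$ for $j=0,1$, then $\hat\tau$ is efficient.*

*Proof.* By Lemma 1, with probability tending to one each window contains at least $cnh^d$ donors and each donor lies in at most $Cnh^d$ windows. Hence $\max_lW_l\le C$.

Take a donor $l$ with $z_l=j$ in a fixed interior compact set. The recipients whose windows contain $x_l$ lie between two balls about $x_l$, both of radius $\{1+o_p(1)\}hw_j(x_l)$. By Lemma 1 their number is $\{1+o_p(1)\}n\omega_d\{hw_j(x_l)\}^dg_{1-j}(x_l)$. The number of donors in each of their windows is the same expression with $g_j$ in place of $g_{1-j}$. Thus $1+W_l=1/p_j(x_l)+o_p(1)$, uniformly on the compact set.

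It follows that $n^{-1}\sum_l\{1+W_l-1/p_{z_l}(x_l)\}^2\to0$ in probability. Computing a conditional variance, we may replace $1+W_l$ by $1/p_{z_l}(x_l)$ in (1) at a cost of $o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎

We also need bounds on neighbour distances. A ball of radius $u\le\sqrt d$ centred in $\mathcal X$ has $g_j$-mass at least $cu^d$. By Chernoff's inequality, the probability that it contains at most $k$ donors from a given set of at least $n/2$ units is at most
$$\psi(u)=1\{nu^d\le Ck\}+e^{-cnu^d}1\{nu^d>Ck\}.\tag{5}$$
Let $R_i=|x_{i(k+1)}-x_i|$, with $R_i=\sqrt d$ if there are fewer than $k+1$ donors. Then (5) gives
$$ER_i^a\le C_a(k/n)^{a/d}\quad(a>0),\qquad E\max_iR_i\le C\{(k+\log n)/n\}^{1/d}.\tag{6}$$

### A.2 Proof of Theorem 1

Choose an integer $m\ge1$ with $\gamma(m+2)\ge2/d$. Let $\beta(x)=\phi(x^{(1)})$, where $\phi''(\xi)=\{\xi(1-\xi)\}^m$. Fix a point $x$ and a bandwidth $b$, and put $\xi=x^{(1)}$. The smoother reproduces affine functions, so its error for $\beta$ at $x$ is the finite sum
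$$\sum_{a\ge2}\phi^{(a)}(\xi)\,b^aJ_a/a!,\tag{7}$$
where $J_a$ is the fitted intercept for the responses $\{(x_l^{(1)}-\xi)/b\}^a$.

By Lemma 1, the normal equations are uniformly within $o_p(1)$ of those for least squares under the measure $K(u)du$ on the box $[-1,1]^d\cap(\mathcal X-x)/b$. This box contains an orthant of $[-1,1]^d$, so the limiting matrices are uniformly positive definite. Hence all $J_a$ are uniformly bounded with probability tending to one.

Suppose that $b\le\xi\le1-b$. Under the normalized measure, $u^{(1)}$ has density $K_1$ and is independent of the other coordinates. Therefore $J_a=\int u^aK_1(u)du+o_p(1)$. Also $|\phi^{(a)}(\xi)|b^{a-2}\le C\phi''(\xi)$, so (7) equals
$$\int K_1(u)\{\phi(\xi+bu)-\phi(\xi)-bu\phi'(\xi)\}\,du+o_p(1)\,b^2\phi''(\xi).$$
The function $\phi$ is convex on $[0,1]$, and $\phi''\ge4^{-m}\phi''(\xi)$ within $b/2$ of $\xi$. Hence (7) is at least $cb^2\phi''(\xi)$, uniformly, with probability tending to one.

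For all other $\xi$, (7) is bounded in absolute value by $Cb^{m+2}\le Cn^{-2/d}=o(\underline b_n^2)$. With probability tending to one, at least $cn$ recipients have $x_i^{(1)}\in[1/4,3/4]$. Summing over the recipients proves the theorem. ∎

### A.3 Proof of Theorem 2

Write $\beta=\beta_j$ and $\theta=\sqrt{2/3}$. Let $\mu_b(x)$ be the mean of $\beta-\beta(x)$ under the density proportional to $g_j$ on $[x-b,x+b]\cap[0,1]$.

Let $G_n(t)=n^{-1}\#\{l:z_l=j,\,x_l\le t\}$. By Bernstein's inequality on a grid of mesh $1/n$ and monotonicity, the increments of $G_n-EG_n$ over intervals of length at most $Ch$ are uniformly $O_p(\rho_n)$, where $\rho_n=(h\log n/n)^{1/2}$. The error of the smoother for $\beta$ at $x$ is a ratio whose denominator is of order $h$. Integration by parts shows that its numerator and denominator differ from their expectations by $O_p(h\rho_n)$ and $O_p(\rho_n)$. The error is thus $\mu_b(x)+O_p(\rho_n)$, uniformly in $x$ and $b\in[ch,Ch]$.

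If the window lies inside $[0,1]$, a Taylor expansion gives
$$\mu_b(x)=\frac{b^2}6\Lambda(x)+O(h^3),\qquad \Lambda=\frac{(g_j^2\beta')'}{g_j^2}.$$
For any window, $\mu_b(x)=\tfrac12\beta'(x)\{(b-x)_+-(b-1+x)_+\}+O(h^2)$. In both cases of (3), therefore,
$$\mu_{b_i}(x_i)=\frac{a_i^2}6\Lambda(x_i)+\frac{\beta'(x_i)}2\{(\theta a_i-x_i)_+-(\theta a_i-1+x_i)_+\}+\text{remainder}.$$
The remainder is $O(h^2)$ for the $O_p(nh)$ recipients within $Ch$ of an endpoint, and $O(h^3)$ for the others.

Sum this over $I_j$ and divide by $n$. Replacing $a_i$ by $hg_j(x_i)/\sqrt{g_{1-j}(x_i)}$ costs $O_p(h^2n^{-1/4})$. Replacing the resulting average by its expectation, an integral against $g_{1-j}$, costs $O_p(hn^{-1/2})$. That integral is
$$\frac{h^2}6\big[g_j^2\beta'\big]_0^1-\frac{\theta^2h^2}4\big[g_j^2\beta'\big]_0^1+O(h^3)=O(h^3).$$
Hence $B_j(\beta_j)=O_p(h^3+h^2n^{-1/4}+\rho_n)=o_p(n^{-1/2})$, and Lemma 2 applies. ∎

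### A.4 Most cubes are balanceable

**Lemma 3.** *Let $d\ge2$ and $0<\eta<1/4$. Let $Q$ be a dyadic cube of side $\delta=T\nu$, and put $\kappa=k/\alpha$. If $k\le T^\eta$ and $\kappa\le T^{1-4\eta}$, then*
$$\Pr(Q\text{ is not balanceable})\le C\exp(-cT^\eta),$$
*with constants that do not depend on $n$, $k$, $\alpha$ or $Q$.*

*Proof.* We may assume that $T$ exceeds any fixed constant.

*Duality.* As $\lambda$ ranges over $[0,\alpha]^{I(Q)}$, the left sides of (4) for the non-constant monomials range over a compact convex set. If this set misses the origin, a separating hyperplane gives a polynomial $P$ with
$$\Psi(P):=\sum_{i\in I(Q)}\min(D_i^0P,\,D_i^\alpha P)>0.$$
Let $c_Q$ be the centre of $Q$. Let $\mathbb S$ be the set of polynomials of degree at most $r$ with no constant term and a coefficient vector of unit length. It suffices to show that $\Psi(P)\le0$ for all $P(x)=\pi((x-c_Q)/\delta)$ with $\pi\in\mathbb S$.

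*Localization.* Cut $Q$ into $L^d$ congruent blocks, where $L=\lfloor T^{1-\eta}\rfloor$. They have side $t\nu$, with $T^\eta\le t\le2T^\eta$, and diameter $\rho=\sqrt d\,t\nu$. Since $\delta\le1$, we have $\rho\le Ct/T$.

Let $\mathcal E$ be the event that, in every block, the numbers of donors and of recipients both lie in $[c_1t^d,C_1t^d]$. For suitable $c_1,C_1$, Chernoff's inequality gives $\Pr(\mathcal E^c)\le4T^de^{-ct^d}$. As $c_1t^d\ge k+1$, on $\mathcal E$ we have $R_i\le\rho$ for all $i\in I(Q)$.

Call a recipient in $Q$ *inner* if its distance to the boundary of $Q$ exceeds $\rho$. Put
$$\Delta_{i,m}=\frac1m\sum_{l\le m}(x_{i(l)}-x_i),\qquad U_i=\frac{\Delta_{i,k}}\nu,\qquad U_i'=\frac{(1-\alpha)\Delta_{i,k}+\alpha\Delta_{i,k+1}}\nu.$$
With $e_i=\nabla\pi((x_i-c_Q)/\delta)$, define
$$F(\pi)=\sum_{i\text{ inner}}1\{R_i\le\rho\}\min(e_i^\top U_i,\,e_i^\top U_i').$$
On $\mathcal E$, at most $CT^{d-1}t$ recipients are not inner, and each contributes $O(t/T)$ to $\Psi(P)$. For each of the at most $CT^d$ others, linearizing $P$ costs $O(t^2/T^2)$. Hence, on $\mathcal E$,
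$$\Psi(P)\le T^{-1}F(\pi)+CT^{d-2}t^2\qquad\text{for all }\pi\in\mathbb S.\tag{8}$$

*The mean of $F$.* Let $\mathcal G$ be generated by all treatments, the covariates of all recipients, and the set of labels of the donors in $Q$. Given $\mathcal G$, these $N_Q$ donors are independent with density proportional to $g_j$ on $Q$, and $F(\pi)$ is a function of them alone. We work on the event $\mathcal E'\in\mathcal G$ that the recipient counts are as in $\mathcal E$ and $c_1T^d\le N_Q\le C_1T^d$. Note that $\mathcal E\subset\mathcal E'$.

Fix an inner recipient $i$. Let $E^*$ denote expectation given $\mathcal G$ and the distances from $x_i$ to the donors in $Q$, and suppose that $R_i\le\rho$. The directions $\Theta_1,\dots,\Theta_{k+1}$ from $x_i$ to its nearest donors are then independent. By (A1), each has density $1+O(\rho)$ with respect to the uniform law on the sphere. This near symmetry, used also by Abadie and Imbens (2006), gives
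$$|E^*e_i^\top U_i|+|E^*e_i^\top U_i'|\le C\rho\,|e_i|R_i/\nu.$$
Next,
$$U_i'-U_i=\frac{\alpha}{(k+1)\nu}\,(R_i\Theta_{k+1}-\Delta_{i,k}),$$
and $\Delta_{i,k}$ is conditionally independent of $\Theta_{k+1}$. For a uniform direction $\Theta$ and any real $v$, symmetry gives $E|e^\top\Theta-v|\ge E|e^\top\Theta|=c|e|$. Therefore
$$E^*|e_i^\top(U_i'-U_i)|\ge c|e_i|R_i/(\kappa\nu).$$
Now use $2\min(a,b)=a+b-|a-b|$ and $\kappa\rho\le CT^{-3\eta}$. We obtain
$$E^*\min(e_i^\top U_i,e_i^\top U_i')\le-c|e_i|R_i/(\kappa\nu).$$

Given $\mathcal G$, the expected number of donors within $c_2\nu$ of $x_i$ is at most $1/4$ if $c_2$ is small. The number within $\rho$ is binomial with mean at least $ct^d$, which exceeds any fixed multiple of $k$. Thus $\Pr(c_2\nu\le R_i\le\rho\mid\mathcal G)\ge1/2$.

Every block contains at least $c_1t^d$ recipients, and $\nabla\pi$ varies by $O(1/L)$ over a block. By compactness of $\mathbb S$,
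$$\sum_{i\text{ inner}}|e_i|\ge c_1T^d\Big(\int_{[-1/2,1/2]^d}|\nabla\pi|-\frac CL\Big)\ge cT^d.$$
Altogether, there is $c_0>0$ such that $E\{F(\pi)\mid\mathcal G\}\le-3c_0T^d/\kappa$ on $\mathcal E'$, for all $\pi\in\mathbb S$.

*Concentration.* We use the inequality of McDiarmid (1989). If a function of $N$ independent variables changes by at most $b$ when one of them is changed, it exceeds its mean by $u$ with probability at most $\exp\{-2u^2/(Nb^2)\}$.

Moving one donor affects only the recipients within $\rho$ of its old or new position. There are at most $Ct^d$ of them, and each term of $F$ is bounded by $Ct$. Hence, on $\mathcal E'$,
$$\Pr\{F(\pi)>-2c_0T^d/\kappa\mid\mathcal G\}\le\exp\Big(-\frac{cT^d}{\kappa^2t^{2d+2}}\Big)\le\exp(-cT^{2\eta}),$$
because $d-2(1-4\eta)-(2d+2)\eta=(d-2)(1-2\eta)+2\eta$.

The function $F$ is Lipschitz in the coefficients of $\pi$, with constant $CT^dt$. Apply the last bound on a net in $\mathbb S$ of mesh $c/(\kappa t)$, which needs at most $CT^q$ points. Outside an event of probability $C\exp(-cT^\eta)$, the event $\mathcal E$ then holds and $F\le-c_0T^d/\kappa$ on all of $\mathbb S$. Since $\kappa t^2/T\le4T^{-2\eta}$, (8) gives $\Psi(P)<0$ for all $\pi\in\mathbb S$. ∎

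### A.5 Proof of Theorem 3

(i) Define $\eta$ by $(1-4\eta)^{-1}=1+\zeta$. Put $A=\max(1/\eta,1+\zeta)$ and $\bar\nu=k^A\alpha^{-1-\zeta}\nu$. Lemma 3 applies to every dyadic cube of side at least $\bar\nu$. We may assume $\bar\nu\le1$, since $|B_j(\beta)|\le2$ on $\mathcal H^s$. The event that $\mathcal X$ is not balanceable then contributes $O(1/n)$, and we work on its complement.

We follow $n^{-1}\sum_iD_i^{\lambda_i}\beta$ through the steps of the rule. Its final value is $B_j(\beta)$. For a cube $Q$ of side $\delta$, let $P_Q$ be the Taylor polynomial of $\beta$ at $c_Q$, of degree $\lceil s\rceil-1\le r$. Uniformly in $\beta\in\mathcal H^s$,
$$|D_{i,m}(\beta-P_Q)|\le C(\delta+R_i)^s,\qquad i\in I(Q),\quad m\in\{k,k+1\}.\tag{9}$$

*The strata.* After the strata have been visited in Step 2, (4) still holds in each of them. Let $\delta_i$ be the side of the stratum containing $x_i$. By (9), the quantity we follow is at that stage at most $Cn^{-1}\sum_i(\delta_i^s+R_i^s)$ in absolute value. By (6), the terms $R_i^s$ contribute at most $C\bar\nu^s$ in expectation.

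A cube of side $\delta=T\nu\ge2\bar\nu$ can be a stratum only if one of its children is not balanceable. Also $E\{\#I(Q)^2\}\le CT^{2d}$. Lemma 3 and the Cauchy–Schwarz inequality give
$$E[\#I(Q)\,1\{Q\text{ is a stratum}\}]\le CT^de^{-cT^\eta}.$$
There are $n/T^d$ cubes of this side. Summing over the dyadic sides,
$$E\,\frac1n\sum_i\delta_i^s\le(2\bar\nu)^s+C\nu^s\sum_TT^se^{-cT^\eta}\le C\bar\nu^s.$$

*The cubes that were split.* When such a cube $Q$ is visited, at most $2^dq$ of its variables are fractional, and only these move. The moves preserve $\sum_{I(Q)}D_i^{\lambda_i}P_Q$. By (9), they change $\sum_iD_i^{\lambda_i}\beta$ by at most
$$C\delta^s+C\sum_{i\in I(Q)}R_i^s1\{R_i>\delta\}.$$
The number of dyadic $\delta$ with $\nu\le\delta<R_i$ is at most $C(R_i/\nu)^s$. Summing over all dyadic cubes of side at least $\nu$ and dividing by $n$, we bound the total change by
$$\frac Cn\sum_{\delta\ge\nu}\delta^{s-d}+\frac C{n\nu^s}\sum_iR_i^{2s}.$$
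The first term is at most $C(\nu^s+n^{-1}\log n)$. By (6), the second has expectation at most $Ck^{2s/d}\nu^s\le C\bar\nu^s$.

Step 3 causes a further change of at most $2q/n$. None of these bounds depends on $\beta\in\mathcal H^s$, which proves (i).

(ii) Cut $\mathcal X$ into at least $2n$ and at most $Cn$ congruent cubes. At least half of them contain no donor. In each of these place a rescaled copy of a fixed non-negative smooth bump, of height $c\nu^s$ and supported in the interior of the cube. For small $c$ the sum $\beta$ belongs to $\mathcal H^s$. It vanishes at all donors, so $B_j(\beta)=-n^{-1}\sum_{I_j}\beta(x_i)$ whatever the weights. Given the treatments and the donors, the recipients are independent with a density bounded below. Chebyshev's inequality completes the proof. ∎

### A.6 Proof of the Corollary

Choose $\zeta$ so small that $s\{1/d-\gamma(1+\zeta)\}>1/2$. Theorem 3 then gives $B_j(\beta_j)=o_p(n^{-1/2})$.

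Let $H_l$ be the number of recipients that have $l$ among their $k+1$ nearest donors, so that $0\le W_l\le H_l/k$. Condition on the covariates and treatments of $l$ and of $m\le4$ distinct recipients. By (5), the probability that all of them are counted in $H_l$ is at most
$$\min_i\psi(|x_i-x_l|)\le\prod_i\psi(|x_i-x_l|)^{1/4}.$$
Since $n\int\psi(|x-x_l|)^{1/4}dx\le Ck$, we get $EH_l^4\le Ck^4$, and hence $EW_l^4\le C$.

(a) It follows that $c\le v_n=O_p(1)$. Given the design, the last sum in (1) has independent centred terms, and its fourth-moment Lyapunov ratio is $O_p(1/n)$. This proves the normal limit. The rate follows because $\bar\tau-\tau=O_p(n^{-1/2})$.

(b) Let $W_l^0\le H_l/k$ be the weights of the ordinary $k$-match estimator. An extra match changes the weights by a total absolute amount $2/(k+1)$, so $n^{-1}\sum_l|W_l-W_l^0|\le2\alpha/k\to0$. Hölder's inequality and the fourth-moment bound give $n^{-1}\sum_l(W_l-W_l^0)^2\to0$ in probability. The last sums in (1) for the two estimators therefore differ by $o_p(n^{-1/2})$.

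(c) Put $h=(k/n)^{1/d}$. By Lemma 1, the distances to the $k$th and $(k+1)$th nearest donors satisfy the conditions of Lemma 2 with $w_j=(\omega_dg_j)^{-1/d}$. ∎

### A.7 Proof of Theorem 4

First let all $M_i=k$. We ignore the exponentially unlikely event that there are at most $k$ donors. For $x\in\mathcal X$, consider its $k$ nearest donors among $n-1$ units. Let $\Delta(x)$ be their mean displacement from $x$, and $\chi(x)$ their mean squared distance from $x$. The function $\chi$ is a minimum of finitely many quadratics, so it is Lipschitz, with $\nabla\chi=-2\Delta$ almost everywhere (compare Chazal, Cohen-Steiner and Mérigot, 2011). Since $g_0=1/2$,
$$E\,B_1(\beta)=\frac12\int_{\mathcal X}E\Delta^{(1)}(x)\,dx=\frac14\Big(\int_{x^{(1)}=0}E\chi-\int_{x^{(1)}=1}E\chi\Big).$$

Let $x$ lie in the relative interior of either face. The number of donors within $u\nu$ of $x$ converges in law to a Poisson variable with mean $g_1(x)\omega_du^d/2$. Together with (5), this shows that $\nu^{-2}E\chi(x)$ converges boundedly to $c_{k,d}\,g_1(x)^{-2/d}$, for a constant $c_{k,d}>0$. As $g_1$ equals $1/4$ on the first face and $3/4$ on the second, $n^{2/d}EB_1(\beta)$ has a positive limit.

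An extra match for unit $i$ changes $nB_1(\beta)$ by at most $2R_i/(k+1)\le R_i$. The theorem now follows from the second bound in (6). ∎
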